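# A Sharp Dimension Threshold for Independent Private Representations in Multi-View Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view models often split each view into a shared and a private representation. The TDLSR framework asks each private part to be independent of every other private part and of the shared part of its own view. We ask whether meeting these constraints reveals anything about the data. For $V$ Gaussian views of dimension $d$ and linear encoders with private dimension $r$, the answer changes at $r=2d/(V+1)$. Above this value, the constraints can almost never be met, and when they can, they generically determine the split. Below it, they do not determine the split, and with many views even pure noise meets them. For random cross-covariances with $V\to\infty$ and $d\le V^{7/6}$, we prove that the largest feasible $r$ is exactly $\lfloor 2d/(V+1)\rfloor$ with high probability. For all larger $d$, we obtain this value up to a factor $1-o(1)$. It is asymptotically twice the worst-case value $d/V$.

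## 1 Introduction

Separating what views have in common from what each contributes alone is a basic goal of multi-view learning. Li et al. [1] pursue it in TDLSR through mutual information constraints. Their orthogonality principle makes the two representations of a view independent, and their interaction principle penalizes dependence between private representations. A private representation may still depend on the shared representation of another view. This leaves the private encoders room to avoid one another, and it is natural to ask how much.

Existing guarantees start from the shared part. Generalized canonical correlation analysis identifies common subspaces under latent factor models [2, 3]. Information-theoretic methods extract a shared representation first and define the private one relative to it [4, 5]. The closest mathematics comes from interference alignment. Bresler, Cartwright and Tse [6] proved that a related bilinear system over $\mathbb C$ is generically solvable exactly when $2d\ge r(V+1)$; see also [7]. Over $\mathbb R$, McLennan [8] computed expected root counts for multihomogeneous systems. Subag [9] proved that dense random systems on one sphere have real roots with high probability, and left multihomogeneous systems for future work.

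These results leave three gaps. (i) The identifiability results assume a model for the shared part, so they do not show what the private constraints achieve alone. (ii) Over $\mathbb C$, one nondegenerate solution implies generic solvability. Over $\mathbb R$ it gives only an open set, and our system fails on another open set already for $r>d/V$. (iii) A large expected number of real roots does not imply that a root is likely to exist.

We address these gaps by comparing random cross-covariances with a planted model and then turning approximate solutions into exact ones. The contributions are as follows:

- We show that the private constraints alone generically identify the split above the threshold $2d/(V+1)$, and fail to do so below it.
- Our main result is that real solutions typically exist up to this threshold when there are many views. For $d\le V^{7/6}$ it is exact, including the case of equally many equations and unknowns.
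- We reach all larger $d$ with a fixed-point argument that confines the remaining error to a matrix of small rank.

## 2 Method

### 2.1 Problem definition

Let $Z^{(1)},\dots,Z^{(V)}\in\mathbb R^d$, with $V\ge3$, be jointly Gaussian with nonsingular covariance and cross-covariances $\Sigma_{uv}=\Sigma_{vu}^\top$. A private representation is $O^{(v)}=U_v^\top Z^{(v)}$, where $U_v$ denotes both an $r$-dimensional subspace and an orthonormal frame for it.

We require the split $Z^{(v)}\mapsto(S^{(v)},O^{(v)})$ to be linear and invertible. The condition $I(S^{(v)};O^{(v)})=0$ can then always be met, and it determines $S^{(v)}$ up to a change of basis. The private interaction terms $I(O^{(u)};O^{(v)})$ all vanish exactly when

$$U_u^\top\Sigma_{uv}U_v=0\qquad(u<v).\tag{1}$$

Put $m=\binom V2$ and $n=md^2$, and regard $\Sigma=(\Sigma_{uv})_{u<v}$ as a point of $\mathbb R^n$. Let $\mathcal L_U$ be the linear space of all $\Sigma$ satisfying (1) for a given $U=(U_v)$. Let $\mathcal A_r=\bigcup_U\mathcal L_U$, which is a closed cone. The *private dimension* $r_*(\Sigma)$ is the largest $r$ with $\Sigma\in\mathcal A_r$.

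We write $G$ for a point with the standard Gaussian law $\gamma$ on $\mathbb R^n$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

### 2.2 Planted Model with Variance Compensation

Set $\alpha=r^2/d^2$ and $\mu=r^2/d$, and choose $\eta>0$ with $\eta^2\le\alpha/2$. Under the law $\nu_U$, the blocks are independent centered Gaussian matrices. Block $(u,v)$ has variance $\eta^2$ along $U_u\otimes U_v$ and variance $1+\alpha$ on its orthogonal complement. The extra variance restores the norm lost by planting. For uniformly random $U$, define

$$\nu=\mathbb E_U\,\nu_U,\qquad L=d\nu/d\gamma.$$

Comparison with a planted model is standard in random constraint satisfaction [10]. The idea of strengthening a weak second moment bound by concentration is due to Frieze [11].

### 2.3 Low-Rank Repair of Approximate Solutions

In orthonormal coordinates whose first $r$ vectors span $U_v$, write a point $G'\in\mathbb R^n$ as

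$$\frac{G'_{uv}}{\sqrt d}=\begin{pmatrix}F_{uv}&A_{vu}^\top\\A_{uv}&H_{uv}\end{pmatrix}\qquad(u\ne v).\tag{2}$$

Let $\mathcal S$ be the space of symmetric $Vr\times Vr$ matrices with the Frobenius inner product. Let $\mathcal S_0$ consist of those with zero diagonal blocks. Replacing each $U_v$ by the graph of $\delta_v\in\mathbb R^{(d-r)\times r}$ changes $F\in\mathcal S_0$ to first order by $J\delta$, where

$$(J\delta)_{uv}=\delta_u^\top A_{uv}+A_{vu}^\top\delta_v,\qquad (J^*\lambda)_u=2\sum_{v\ne u}A_{uv}\lambda_{vu}.\tag{3}$$

Given $\varepsilon,\sigma\in(0,1)$, call $G'$ *well conditioned at $U$* if $\|F\|_F\le1/V$, $\|H_{uv}\|\le3$ for all $u\ne v$, $\|J\|\le6$, and

$$\|J^*\lambda\|_F\ge\sigma\|\lambda\|_F\quad\text{for all }\lambda\in\mathcal S_0\text{ with }\|\lambda\|_F^2\ge\frac{\varepsilon r}{16}\|\lambda\|^2.\tag{4}$$

Condition (4) does not make $J$ surjective. We will show that it still yields exact solutions for nearby instances, at a cost of $\varepsilon r$ dimensions per view.

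### 2.4 Theoretical Results

The first two theorems locate the threshold by dimension counting in the manner of [6]. The last two are the main results and show that it is attained over the reals. All proofs are in the Appendix.

**Theorem 1. (Range of the Private Dimension.)** Every $\Sigma$ satisfies $r_*(\Sigma)\ge\lfloor d/V\rfloor$. Equality holds if there is $\rho>0$ with $\|\Sigma_{uv}-\rho I\|<\rho/V$ for all $u<v$. Almost every $\Sigma$ satisfies $r_*(\Sigma)\le\lfloor2d/(V+1)\rfloor$.

**Theorem 2. (Identifiability of the Split.)** Fix $U$ with $1\le r<d$. For almost every $\Sigma\in\mathcal L_U$:

(i) if $r>2d/(V+1)$, then $U$ is the only tuple of $r$-dimensional subspaces solving (1);

(ii) if $r<2d/(V+1)$, then $U$ lies on a manifold of solutions of positive dimension.

**Theorem 3. (Exact Real Threshold.)** As $V\to\infty$, uniformly over $d\le V^{7/6}$,

$$\mathbb P\left(r_*(G)=\left\lfloor\frac{2d}{V+1}\right\rfloor\right)\to1.$$

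**Theorem 4. (Threshold in Every Dimension.)** For every $\varepsilon\in(0,1)$ there is $V_0$ such that

$$\lim_{d\to\infty}\ \inf_{V\ge V_0}\ \mathbb P\left(r_*(G)\ge\left\lfloor(1-\varepsilon)\frac{2d}{V+1}\right\rfloor\right)=1.$$

In particular, Theorem 4 covers a fixed large number of views with $d\to\infty$.

## 3 Application to the TDLSR Constraints

**Equal channel widths.** TDLSR gives its two channels the same width, which in our model means $r=d/2$. This is above the threshold exactly when $V\ge4$. With the five or six views used in [1], zero private interaction is therefore a nongeneric property of the data. When it holds, it generically identifies both representations without any model of the shared part.

**Accidental correlations.** Suppose the views are independent, centered and white. By the central limit theorem, $\sqrt N$ times their empirical cross-covariances over $N$ samples converges in law to $G$. The cone $\mathcal A_r$ is semialgebraic, so its boundary is null and the probability of feasibility converges to $\gamma(\mathcal A_r)$. Theorems 3 and 4 thus give the number of features per view that can be decorrelated exactly on a large batch.

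**Softmax encoders.** Equation (1) also governs arbitrary stochastic encoders of views that take $d+1$ values. The centered output probabilities of an encoder span a subspace of the $d$-dimensional space of centered functions of its view. Every subspace arises from a small perturbation of the uniform output. Two independently sampled outputs are independent exactly when their subspaces are uncorrelated. Hence $r_*+1$ is the largest common rank of encoders with pairwise independent outputs.

## 4 Conclusion

The private constraints of TDLSR have a threshold at $r=2d/(V+1)$. Above it they generically identify the split. Below it, with many views, unstructured noise satisfies them too. Our analysis does not optimize the shared interaction term or cover nonlinear encoders of continuous views. It also gives no efficient algorithm. Theorems 3 and 4 need large $V$, and we leave open whether $r_*(G)/d\to2/(V+1)$ for each fixed $V$.

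## A Derivation of the Second Moment Bounds

In this section $V$ is large and $d\ge rV/2$, so $\mu\le2r/V$. Here and in Appendix B, the constants $c,C>0$ and the required size of $V$ may depend on $\varepsilon$, but on nothing else.

Let $U,U'$ be independent and uniform. Let $x_v\in[0,1]^r$ list the squared cosines of the principal angles between $U_v$ and $U'_v$. The $x_v$ are independent, with density proportional to [12]

$$\prod_i x_i^{-1/2}(1-x_i)^{(d-2r-1)/2}\prod_{i<j}|x_i-x_j|.\tag{5}$$

Put $p_k(x)=\sum_ix_i^k$. The variable $p_1$ is a sum of $r^2$ squared entries of a Haar orthogonal matrix. Each entry has variance $1/d$ and fourth moment at most $3/d^2$. Hence $\mathbb Ep_1=\mu$ and $\mathbb Ep_1^2\le3\mu^2$.

### A.1 Reduction to Principal Angles

**Lemma 1.** There is $\kappa\in[3/4,\,1-\eta^2/2]$ such that

$$\mathbb E_\gamma L^2\le e^{-V^2\mu^2/4+2r^2/V}\,\mathbb Ee^{\Phi},\qquad \Phi=\frac12\sum_{u<v}\sum_{k\ge1}\frac{\kappa^{2k}}k\,p_k(x_u)p_k(x_v).$$

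Moreover, $e^\Phi\le\prod_vw(x_v)$, where $w(x)=\prod_{i,j}(1-\kappa^2x_ix_j)^{-(V-1)/4}$.

*Proof.* Put $\beta=1-\eta^2$ and $\kappa=(\alpha+\beta)/(1+\alpha\beta)$. Then $\kappa\ge\beta$ and $1-\kappa=(1-\alpha)\eta^2/(1+\alpha\beta)$, which gives the stated range.

One block of $\nu_U$ has covariance $I+\Gamma$, where $\Gamma=\alpha I-(\alpha+\beta)P$ and $P$ projects onto $U_u\otimes U_v$. Gaussian integration shows that the likelihood ratios of this block under $U$ and $U'$ have inner product $\det(I-\Gamma\Gamma')^{-1/2}$.

The squared cosines between $P$ and $P'$ are the $r^2$ products $x_{ui}x_{vj}$. Each corresponds to an invariant plane, on which the determinant is $(1+\alpha\beta)^2(1-\kappa^2x_{ui}x_{vj})$. Each remaining dimension contributes $1-\alpha^2$. Expanding the logarithm gives $\mathbb EL^2=\Lambda^m\,\mathbb Ee^\Phi$, where

$$\log\Lambda=-\frac{d^2-2r^2}2\log(1-\alpha^2)-r^2\log(1+\alpha\beta)\le\frac{\mu^2}2-\mu^2(1-\alpha).$$

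Since $V\mu^2/4\le r^2/V$ and $m\mu^2\alpha\le8r^2/V^2$, the first claim follows. The second follows by applying $ab\le(a^2+b^2)/2$ to each term of $\Phi$. ∎

### A.2 Small Private Dimension

**Lemma 2.** Let $1\le r\le2V^{1/6}$, $d=\lceil r(V+1)/2\rceil$ and $\eta=\exp(-V^6)$. Then $\mathbb EL^2\to1$ as $V\to\infty$, uniformly in $r$.

*Proof.* Set $h=V^{-4/5}$ and $b=(r(V-3)+2)/4$.

(i) *Large overlaps.* We have

$$|x_i-x_j|\le1-\kappa^2x_ix_j,\qquad(1-\kappa^2x_ix_j)^2\ge(1-\kappa^2x_i^2)(1-\kappa^2x_j^2).$$

Together these give

$$w(x)\prod_{i<j}|x_i-x_j|\le\prod_i(1-\kappa^2x_i^2)^{-b}.$$

The threshold condition $2d\ge r(V+1)$ says exactly that $(d-2r-1)/2\ge b-1$. So the product of $w$ with (5) is at most

$$\prod_i\frac{(1+\kappa x_i)^{-b}}{\sqrt{x_i}\,(1-\kappa x_i)}\le e^{-bp_1/2}\prod_i\frac1{\sqrt{x_i}\,(1-\kappa x_i)}.$$

Each factor in the last product has integral at most $C\log(1/\eta)=CV^6$.

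The integral of (5) is at least $2^{-r}(2rd)^{-r^2}\ge d^{-3r^2}$, as one sees by restricting $x_i$ to $[\frac{2i-1}{2rd},\frac{2i}{2rd}]$. Since $b\ge rV/5$ and $r\le 2V^{1/6}$,

$$\mathbb E[w;\,p_1>h]\le d^{3r^2}(CV^6)^re^{-bh/2}\le e^{-rV^{1/5}/20}.$$

When $p_1\le h$, we have $\log w\le Vp_1^2/2\le1$, so $w\le1+Vp_1^2$. Thus $\mathbb Ew\le1+13r^2/V$. The event that some $p_1(x_v)$ exceeds $h$ therefore contributes at most

$$V\exp\left(13r^2-rV^{1/5}/20\right)=o(1)$$

to $\mathbb Ee^\Phi$.

(ii) *Small overlaps.* Let $D$ be the centered sum of the variables $\min\{p_1(x_v),h\}$. Both $|D|$ and $V\mu$ are at most $Vh$. If every $p_1(x_v)$ is at most $h$, then

$$\Phi\le\tfrac14(V\mu+|D|)^2+V^2h^4\le\tfrac14V^2\mu^2+Vh|D|+o(1).$$

By Hoeffding's lemma, $VhD$ is subgaussian with variance proxy $V^3h^4/4\to0$. Hence $\mathbb Ee^{Vh|D|}\to1$.

Combining (i) and (ii) with Lemma 1 gives $\mathbb EL^2\le1+o(1)$. The lower bound follows from $\mathbb EL=1$. ∎

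### A.3 Large Private Dimension

Fix $\varepsilon\in(0,1/10)$ and assume

$$r\ge V^{1/6},\qquad d=\lceil(1+4\varepsilon)rV/2\rceil.\tag{6}$$

**Lemma 3.** Under (6), $\log\mathbb EL^2\le C(1+r^2/V)\le Cr^2V^{-1/3}$, uniformly in $\eta$.

*Proof.* (i) *Comparison with a Wishart matrix.* Put $d'=d-2r\ge(1+3\varepsilon)rV/2$ and $y_i=-\log(1-x_i)$, in decreasing order. Let $W$ be an $r\times r$ standard Gaussian matrix with singular values $s_i$. The ordered values $s_i^2/d'$ have density proportional to

$$g(y)=\prod_iy_i^{-1/2}e^{-d'y_i/2}\prod_{i<j}(y_i-y_j)_+.$$

By (5), the density of $y$ divided by $g$ is proportional to

$$\prod_i\Big(\frac{y_i}{e^{y_i}-1}\Big)^{1/2}\prod_{i<j}\int_0^1e^{-ty_i-(1-t)y_j}\,dt.$$

This ratio decreases in every coordinate, while $w$ increases. The density $g$ is log-supermodular. Under such a density, an increasing and a decreasing function have nonpositive covariance (the FKG inequality [13]). To bound $\mathbb Ew$ from above, we may therefore take $y_i=s_i^2/d'$.

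(ii) *Splitting the singular values.* Bernoulli's inequality $(1-x_j)^{x_i}\le1-x_ix_j$ gives

$$-\log(1-x_ix_j)\le\min\{y_iy_j,\ y_i,\ y_j\}.$$

Call $i$ large if $s_i^2>Mr$, where $M$ is a constant chosen below. Summing separately over pairs with zero, one and two large indices gives $\log w\le\Theta_1+\Theta_2$, where

$$\Theta_1=\frac V{4d'^2}\min\{\|W\|_F^2,Mr^2\}^2,\qquad\Theta_2=\frac{Vr}{4d'}\Big(1+\frac{2Mr}{d'}\Big)\sum_{i\text{ large}}s_i^2.$$

Let $f=(\sum_i(s_i-3\sqrt r)_+^2)^{1/2}$ be the Frobenius distance from $W$ to the operator norm ball of radius $3\sqrt r$. The sum in $\Theta_2$ is at most $(1-3/\sqrt M)^{-2}f^2$. For large $M=M(\varepsilon)$, it follows that $\Theta_2\le f^2/(2+4\varepsilon)$.

Since $\mathbb E\|W\|\le2\sqrt r$, Gaussian concentration gives $\mathbb P(f>0)\le e^{-r/2}$ and then $\mathbb P(f>t)\le e^{-t^2/2}$. Therefore

$$\mathbb Ee^{(1+\varepsilon)\Theta_2}\le1+Ce^{-cr}\le1+C/V.$$

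Next put $D=\|W\|_F^2-r^2$ and $D_*=\min\{D^2/r^2,|D|\}$. Expanding the square around $r^2$ and using $V/(4d'^2)\le1/(r^2V)$ gives

$$\Theta_1\le\frac{Vr^4}{4d'^2}+\frac{Vr^2}{2d'^2}D+\frac MVD_*.$$

The first term is at most $V\mu^2/4+Cr^2/V^2$. The coefficient of the centered chi-square variable $D$ is at most $2/V$. So any fixed multiple of the second term has logarithmic exponential moment $O(r^2/V^2)$. Bernstein's inequality gives $\mathbb P(D_*>t)\le2e^{-ct}$, so the corresponding bound for the third term is $O(1/V)$.

Hölder's inequality, with exponent $1+\varepsilon$ on $e^{\Theta_2}$, now yields

$$\log\mathbb Ew\le V\mu^2/4+Cr^2/V^2+C/V.$$

Multiplying by $V$ and applying Lemma 1 completes the proof. ∎

## B Proofs of the Theoretical Results

### B.1 Proof of Theorem 1

Choose $U_1,\dots,U_V$ in turn. Each must lie in a subspace of codimension at most $(V-1)r$, which is possible if $Vr\le d$.

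If $\|\Sigma_{uv}-\rho I\|<\rho/V$, then (1) gives $\|U_u^\top U_v\|<1/V$. The Gram matrix of $[U_1,\dots,U_V]$ is then positive definite, so $Vr\le d$.

Finally, $\mathcal I=\{(U,\Sigma):\Sigma\in\mathcal L_U\}$ is a vector bundle over a product of Grassmannians. Its dimension is $n+\Delta$, where

$$\Delta=Vr(d-r)-mr^2=Vr\left(d-\frac{r(V+1)}2\right).$$

If $\Delta<0$, its projection $\mathcal A_r$ is null. ∎

### B.2 Proof of Theorem 2

(i) Fix integers $0\le j_v\le r$, not all zero, and put $k_v=r-j_v$. The tuples $U'$ with $\dim(U_v\cap U'_v)=k_v$, if any exist, form a manifold of dimension $\sum_vj_v(d-j_v)$. For each of them, $\mathcal L_U\cap\mathcal L_{U'}$ has codimension

$$\sum_{u<v}(r^2-k_uk_v)\ge\frac{V-1}2\sum_v(r^2-k_v^2)=\sum_vj_v(V-1)(r-j_v/2)$$

in $\mathcal L_U$. For $V\ge3$ and $j\le r$, we have

$$(V-1)(r-j/2)+j\ge r(V+1)/2>d.$$

So the codimension exceeds the dimension of the manifold, and the union of these intersections is null in $\mathcal L_U$. There are only finitely many choices of $(j_v)$.

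(ii) The manifold $\mathcal I$ is connected and real analytic. Its projection to $\mathbb R^n$ therefore attains its largest rank outside a closed null set. At points of largest rank, the fibers are locally manifolds of dimension at least $\Delta>0$. The exceptional set is invariant under $\mathrm O(d)^V$, which acts transitively on the tuples $U$. By Fubini's theorem, it is null in every $\mathcal L_U$. ∎

### B.3 Proof of Theorem 3

We first show that near-feasibility rarely occurs without feasibility.

**Lemma 4.** For $t>0$, $\gamma(\mathcal A_r+[-t,t]^n)\le\gamma(\mathcal A_r)+n\,5^{4n}\,t$.

*Proof.* Let $\mathcal B_j=\mathcal A_r+[-t,t]^j\times\{0\}^{n-j}$. Consider a line $s\mapsto\ell(s)$ parallel to coordinate axis $j+1$. Its intersection with $\mathcal B_j$ is a continuous image of the real algebraic set

$$U_v^\top U_v=I,\qquad e_i^2+\tilde e_i^2=t^2\quad(i\le j),\qquad U_u^\top(\ell(s)-e)_{uv}U_v=0,$$

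where $e=(e_1,\dots,e_j,0,\dots,0)$. These equations have degree at most 3 in at most $4n$ variables.

By Milnor's theorem [14], equations of degree at most $k$ in $N$ real variables define a set with at most $k(2k-1)^{N-1}$ components. So the intersection consists of at most $5^{4n}$ intervals. Extending one interval by $t$ at both ends adds at most $t$ to its Gaussian measure. Hence $\gamma(\mathcal B_{j+1})\le\gamma(\mathcal B_j)+5^{4n}t$. Summing over $j$ proves the lemma. ∎

Let $r=\lfloor2d/(V+1)\rfloor$. By Theorem 1, it suffices to prove $\gamma(\mathcal A_r)\to1$, and we may assume $r\ge1$. Restricting every view to a coordinate subspace, we may also assume $d=\lceil r(V+1)/2\rceil$.

Take $\eta=\exp(-V^6)$. By Lemma 2, the total variation distance between $\nu$ and $\gamma$ tends to zero. Under $\nu$, the expected squared distance to $\mathcal A_r$ is at most $mr^2\eta^2$. Thus $G$ lies within $\sqrt\eta$ of $\mathcal A_r$ with probability tending to one. Since $n\le V^{13/3}$, we have $n5^{4n}\sqrt\eta\to0$. Lemma 4 gives $\gamma(\mathcal A_r)\to1$. ∎

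### B.4 Proof of Theorem 4

We use the following resolvent bound [15, Section 6]. Let $X=X_0+\sum_ig_iX_i$, with self-adjoint coefficients and independent standard Gaussians $g_i$. Let $X_{\rm free}$ be obtained by replacing the $g_i$ with a free semicircular family. For integers $q\ge1$ and $\operatorname{Im}z>0$, with $\operatorname{tr}$ the normalized trace and $C$ universal,

$$\big(\mathbb E\operatorname{tr}|z-X|^{-2q}\big)^{1/2q}\le\|(z-X_{\rm free})^{-1}\|+\frac{Cq^3\,\|\operatorname{Cov}(X)\|\,\|\sum_{i\ge1}X_i^2\|}{(\operatorname{Im}z)^5}.\tag{7}$$

Here $\operatorname{Cov}(X)$ is the covariance matrix of the entries of $X$.

**Lemma 5.** Assume (6). There is $\sigma=\sigma(\varepsilon)\in(0,1)$ such that, for all sufficiently small $\eta$, a sample from $\nu_U$ is well conditioned at $U$ with probability at least $1/2$.

*Proof.* (i) *Norm bounds.* The bound on $F$ holds with probability tending to one as $\eta\to0$. The entries of $A_{uv}$ and $H_{uv}$ have variance $\omega=(1+\alpha)/d$, and $1\le rV\omega\le3$. By (3),

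$$\|J\|\le2\max_u\|[A_{uv}]_{v\ne u}\|.$$

The standard norm bound for Gaussian matrices gives $\|J\|\le6$ and all $\|H_{uv}\|\le3$, except with probability $V^2e^{-cd}$.

For (4), split the rows of every $A_{uv}$ and $\delta_u$ into groups of sizes $k_1=\lceil(1+\varepsilon)rV/2\rceil$ and $k_2=d-r-k_1\ge\varepsilon rV$. This writes $J=[J_1,J_2]$ with $J_1$ and $J_2$ independent.

(ii) *$J_1$ has few small singular values.* Write $J_1=\sum_ig_iB_i$, with one term for each Gaussian entry. From (3),

$$\sum_iB_iB_i^*=a_+I,\qquad\sum_iB_i^*B_i=a_-I,\qquad a_+=4k_1\omega,\quad a_-=2(V-1)r\omega.$$

The $B_i$ are mutually orthogonal, with $\|B_i\|_F^2=2r\omega\le6/V$. Also $\sqrt{a_+}-\sqrt{a_-}\ge s:=\varepsilon/2$.

Realize the semicircular family as $\ell_i+\ell_i^*$, where the $\ell_i$ are isometries with orthogonal ranges. The operator $\sum_iB_i^*\otimes\ell_i$ is $\sqrt{a_+}$ times an isometry, and $\sum_iB_i^*\otimes\ell_i^*$ has norm $\sqrt{a_-}$. Hence $J_{1,\rm free}J_{1,\rm free}^*\succeq s^2I$. Consider

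$$X=\begin{pmatrix}sI&J_1\\J_1^*&-sI\end{pmatrix}.$$

For real $x\in(-s,\sqrt2s)$, the Schur complement of the lower block of $X_{\rm free}-x$ is $(s^2-x^2+J_{1,\rm free}J_{1,\rm free}^*)/(s+x)$, which is invertible. So $X_{\rm free}$ has no spectrum in this interval.

Apply (7) with $z=s+\mathrm is/10$ and $q=\lceil\log V\rceil$. Since $\|\operatorname{Cov}(X)\|\le12/V$, the right side is at most $3/s$.

Let $\mathcal E\subset\mathcal S_0$ be the span of the eigenvectors of $J_1J_1^*$ with eigenvalue at most $s^2/100$. Each such eigenvalue $x$ gives the eigenvalue $\sqrt{s^2+x}$ of $X$, which lies within $0.11s$ of $z$. As $X$ has size at most $2V^2r^2$,

$$\mathbb E\dim\mathcal E\le2V^2r^2(0.33)^{2q}\le2r^2.$$

Thus $\dim\mathcal E\le20r^2$ with probability at least $0.9$. Fix such a $J_1$.

(iii) *$J_2$ controls the remaining directions.* Put $\theta=\sqrt\varepsilon/100$. Let $\mathcal N$ consist of the $\lambda\in\mathcal S_0$ that lie within $\theta$ of $\mathcal E$ and satisfy $\|\lambda\|_F=1$ and $\|\lambda\|^2\le16/(\varepsilon r)$. Covering the unit ball of $\mathcal E$ gives a $4\theta$-net inside $\mathcal N$ of size at most $(3/\theta)^{20r^2}$.

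For fixed $\lambda\in\mathcal N$, the variable $\|J_2^*\lambda\|_F^2$ is a weighted sum of independent squared Gaussians. Its mean is $4k_2\omega\ge4\varepsilon$, and its weights are at most $4\omega\|\lambda\|^2\le C/(Vr^2)$. By Chernoff's bound, it falls below $2\varepsilon$ with probability at most $e^{-cVr^2}$.

For large $V$, a union bound over the net therefore fails with probability at most $0.1$. On the remaining event, $\|J\|\le6$ gives

$$\|J_2^*\lambda\|_F\ge\sqrt{2\varepsilon}-24\theta\ge\sqrt\varepsilon\qquad(\lambda\in\mathcal N).$$

A unit $\lambda$ farther than $\theta$ from $\mathcal E$ satisfies $\|J_1^*\lambda\|_F\ge\theta s/10$. So (4) holds with $\sigma=\theta s/10$. The failure probabilities sum to less than $1/2$. ∎

**Lemma 6.** Assume (6), and take $\sigma$ from Lemma 5. There is $c_1=c_1(\varepsilon)>0$ such that every $\Sigma$ within Euclidean distance $c_1r$ of a well conditioned $G'$ satisfies $r_*(\Sigma)\ge(1-\varepsilon)r$.

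*Proof.* Using the blocks (2) of $G'$, write

$$\frac{\Sigma_{uv}}{\sqrt d}=\begin{pmatrix}0&A_{vu}^\top\\A_{uv}&H_{uv}\end{pmatrix}+E_{uv}.$$

Over ordered pairs $u\ne v$, we have $\|E\|_F\le\sqrt2c_1r/\sqrt d+1/V\le3c_1\sqrt{r/V}$.

(i) *A fixed point.* Put $\rho=\sigma^2/(72\sqrt V)$ and $t=\rho/6$. Define $K$ on $\mathcal S$ to be $JJ^*$ on $\mathcal S_0$ and the identity on block diagonal matrices.

For $\lambda\in\mathcal S$ with component $\lambda_0\in\mathcal S_0$, set $\delta=-J^*\lambda_0$. Obtain $\hat\delta_u$ by clipping the singular values of $\delta_u$ at $\rho$, and put $\hat Q_u=\binom I{\hat\delta_u}$. Define $T\in\mathcal S_0$ and $R\in\mathcal S$ by

$$T_{uv}=\hat Q_u^\top E_{uv}\hat Q_v+\hat\delta_u^\top H_{uv}\hat\delta_v,\qquad R=T-K\lambda.$$

Both depend continuously on $\lambda$, and

$$\|T\|_F\le2\|E\|_F+3\rho\sqrt V\,\|\delta\|_F\le2\|E\|_F+\frac{\sigma^2}4\|\lambda\|_F.\tag{8}$$

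Map $\lambda$ to the matrix obtained by clipping the eigenvalues of $\lambda+R$ to $[-t,t]$. By Brouwer's theorem, this map has a fixed point $\lambda$ with $\|\lambda\|\le t$.

At this point, $R$ is exactly the part removed by clipping. It is supported on the eigenspaces where $\lambda=\pm t$, and it has the same sign as $\lambda$ there. Consequently

$$\langle\lambda,K\lambda\rangle\le\langle\lambda,T\rangle,\qquad\operatorname{rank}R\le\|\lambda\|_F^2/t^2.\tag{9}$$

(ii) *The fixed point is small.* Suppose $\|\lambda\|_F^2\ge\varepsilon rt^2/2$. If the diagonal blocks carry at least half of $\|\lambda\|_F^2$, then $\langle\lambda,K\lambda\rangle\ge\|\lambda\|_F^2/2$. Otherwise $\|\lambda_0\|_F^2\ge\varepsilon rt^2/4$ and $\|\lambda_0\|\le2t$, so (4) applies to $\lambda_0$. In both cases,

$$\langle\lambda,K\lambda\rangle\ge\frac{\sigma^2}2\|\lambda\|_F^2.$$

With (8) and (9), this gives

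$$\frac{\sigma^2}{432}\sqrt{\frac{\varepsilon r}{2V}}\le\|\lambda\|_F\le\frac{8\|E\|_F}{\sigma^2}\le\frac{24c_1}{\sigma^2}\sqrt{\frac rV}.$$

For small $c_1$ this is impossible. Hence $\|\lambda\|_F^2<\varepsilon rt^2/2$, and

$$\operatorname{rank}R\le\frac{\varepsilon r}2,\qquad\operatorname{rank}(\delta_u-\hat\delta_u)\le\frac{\|\delta\|_F^2}{\rho^2}\le\frac{36\|\lambda\|_F^2}{\rho^2}\le\frac{\varepsilon r}2.$$

(iii) *An exact solution.* The subspace

$$Y_u=\{y\in\mathbb R^r:\ \delta_uy=\hat\delta_uy,\ \ R_{vu}y=0\text{ for all }v\}$$

has dimension at least $(1-\varepsilon)r$. The matrix $Q_u=\binom I{\delta_u}$ is injective. For $u\ne v$, $y\in Y_u$ and $y'\in Y_v$,

$$d^{-1/2}(Q_uy)^\top\Sigma_{uv}(Q_vy')=y^\top(J\delta+T)_{uv}\,y'=y^\top R_{uv}\,y'=0.$$

So subspaces of the $Q_uY_u$ of common dimension $\lceil(1-\varepsilon)r\rceil$ solve (1). ∎

We now complete the proof of Theorem 4. Assume (6), and let $\mathcal G$ be the closed set of points that are well conditioned at some $U$. Lemma 5 gives $\nu(\mathcal G)\ge1/2$, so $\gamma(\mathcal G)\ge1/(4\mathbb EL^2)$ by Cauchy–Schwarz.

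Gaussian concentration [16] states that $\gamma(\operatorname{dist}(\cdot,\mathcal G)>x)\le e^{-x^2/4}/\gamma(\mathcal G)$. By Lemmas 3 and 6, for $V\ge V_0(\varepsilon)$,

$$\mathbb P\big(r_*(G)<(1-\varepsilon)r\big)\le4\exp\big(Cr^2V^{-1/3}-c_1^2r^2/4\big)\le4e^{-cr^2}.\tag{10}$$

Now let $d\to\infty$ with $V\ge V_0$. If $d\le V^{7/6}$, then $V\to\infty$ and Theorem 3 applies. Otherwise put

$$r=\left\lfloor\frac{2d}{(1+4\varepsilon)V}\right\rfloor\ge\max\{V^{1/6},d^{1/7}\}.$$

This satisfies $(1-\varepsilon)r\ge(1-6\varepsilon)\,2d/(V+1)$. Restricting each view to a coordinate subspace puts us in the setting (6), and the bound (10) tends to zero uniformly in $V$. Since $\varepsilon\in(0,1/10)$ was arbitrary, the theorem follows. ∎
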